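# A Short Proof of Weak Convergence of the Feasible Inexact Extragradient Method for Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chu, Liu and Wang showed that the extragradient method with feasible inexact projections and summable tolerances converges weakly to a solution of a variational inequality in Hilbert space. They assume that the operator $F$ is quasimonotone and $L$-Lipschitz on the whole space, that $\|F(\cdot)\|$ is weakly sequentially lower semicontinuous, that the dual problem is solvable, and that only finitely many feasible zeros of $F$ fail to solve it. We give a short, self-contained proof. A perturbation with one fixed parameter replaces the case analysis used to identify the weak cluster points, and a single hyperplane replaces the system of neighborhoods used to prove uniqueness. The same proof allows countably many exceptional zeros and every step size in $(0,1/L)$. An example shows that the assumption on the zeros cannot simply be deleted.

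**Keywords:** variational inequality problem, inexact projection, quasimonotone mapping, weak convergence

## 0 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be continuous. The variational inequality problem asks for $x\in C$ with

$$\langle F(x),z-x\rangle\ge 0\quad\text{for all } z\in C. \tag{1}$$

Its dual problem asks for $x\in C$ with

$$\langle F(z),z-x\rangle\ge 0\quad\text{for all } z\in C. \tag{2}$$

Write $S$ and $S_D$ for the two solution sets. One always has $S_D\subset S$, and for quasimonotone $F$ the inclusion can be strict.

Korpelevich's extragradient method [1] solves monotone Lipschitz problems with two projections per iteration. Díaz Millán, Ferreira and Ugon [2] replaced both by feasible inexact projections and proved convergence for pseudomonotone Lipschitz operators on $\mathbb R^n$. Chu, Liu and Wang [3] carried this algorithm over to quasimonotone operators on Hilbert space. Their weak convergence theorem [3, Theorem 1] is the subject of this note.

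The proof in Ref. [3] follows the scheme of Liu and Yang [4]. After the usual extragradient estimate, it has two long stages.

- The first shows that every weak cluster point is a dual solution or a zero of $F$. It uses two nested case distinctions and a vanishing perturbation along $F(y)/\|F(y)\|^2$, a device used earlier by Vuong [5] for pseudomonotone problems.
- The second surrounds the cluster points by separated polyhedra, proves that the iterates eventually lie in their union, and rules out jumps between them.

Wang, Liu and Yang [6], working with Tseng's method, give the shortest version of the second stage that we know in this literature. They assume the existence of separated weak neighborhoods, which allows some infinite sets of zeros. They still need the trapping and no-jump arguments, and they quote the first stage from Ref. [4].

We keep the scheme and replace both stages. In the first, applying quasimonotonicity at $z+rF(y)$, with $r>0$ fixed, gives

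$$r\|F(y)\|^2\le\langle F(y),y-z\rangle$$

along the relevant subsequence, and the conclusion follows at once. In the second, we choose a hyperplane that separates two cluster points and contains none. The iterates cross it infinitely often with vanishing steps, so it contains a cluster point after all.

The crossing idea is classical. It is the one-dimensional case of Ostrowski's theorem on the connectedness of cluster sets [7, Theorem 26.1], which Bauschke, Dao and Moursi [8] applied to Fejér monotone sequences. We also use Opial's uniqueness argument [9], and our basic estimate is a variant of those in Refs. [1–3]. All of these are proved below in the form needed.

Section 1 fixes the definitions, Section 2 contains the proof, Section 3 gives the example, and Section 4 concludes.

## 1 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A *weak cluster point* of a sequence is the weak limit of a subsequence. Two textbook facts are used: closed convex sets are weakly closed, and every bounded sequence has a weak cluster point. By the latter, a bounded sequence with only one weak cluster point converges weakly to it.

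**Definition 1** The mapping $F$ is

(a) *$L$-Lipschitz* ($L>0$) if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in H$;

(b) *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in H$;

(c) *$\delta$-strongly pseudomonotone* ($\delta>0$) if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge\delta\|y-x\|^2$ for all $x,y\in H$.

To check that $S_D\subset S$, let $p\in S_D$, $z\in C$ and $0<s\le1$. Testing (2) at $p+s(z-p)$ gives $\langle F(p+s(z-p)),z-p\rangle\ge0$. Now let $s\to0$.

**Definition 2** (Feasible inexact projection [2]) For $a\in C$, $\tau\in H$ and $\gamma\ge0$, put

$$P_C^\gamma(a,\tau)=\{l\in C:\ \langle\tau-l,z-l\rangle\le\gamma\|l-a\|^2\ \text{ for all } z\in C\}. \tag{3}$$

This set contains the metric projection of $\tau$ onto $C$. Taking $z=a$ in (3) gives $(1-\gamma)\|l-a\|^2\le\langle\tau-a,l-a\rangle$. Hence

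$$\|l-a\|\le2\|\tau-a\|\quad\text{if } l\in P_C^\gamma(a,\tau)\text{ and }\gamma\le\tfrac12. \tag{4}$$

## 2 Convergence Analysis

The assumptions are numbered as in Ref. [3].

(A1) $S_D\ne\emptyset$.

(A2) $F$ is quasimonotone and $L$-Lipschitz on $H$.

(A3) If $y_n\rightharpoonup u$, then $\|F(u)\|\le\liminf_{n}\|F(y_n)\|$.

(A4) The set $A=\{z\in C:F(z)=0\}\setminus S_D$ is at most countable.

(A5) $0<\lambda<1/L$.

(A6) $\varepsilon_t\ge0$ and $\sum_t\varepsilon_t<\infty$.

**Algorithm 1** Start from $\xi_1\in C$. For $t=1,2,\dots$, choose $\gamma_t\in[0,\frac12]$ with $\gamma_t\|F(\xi_t)\|^2\le\varepsilon_t$, and then choose

$$\varrho_t\in P_C^{\gamma_t}\big(\xi_t,\xi_t-\lambda F(\xi_t)\big),\qquad \xi_{t+1}\in P_C^{\gamma_t}\big(\xi_t,\xi_t-\lambda F(\varrho_t)\big).$$

Ref. [3] requires that $A$ be finite, that $\gamma_t<\bar\gamma<\frac12$, and that $\lambda<\sqrt{1-2\bar\gamma}/L$, so its setting is a special case of ours. The convergence theorem concerns infinite sequences of iterates, and we therefore omit the stopping test.

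**Lemma 1** Assume (A1), (A2), (A5) and (A6). Then $\|\xi_t-p\|$ converges for every $p\in S_D$, so $\{\xi_t\}$ is bounded. Moreover, $\xi_t-\varrho_t\to0$, $\xi_{t+1}-\xi_t\to0$, and

$$\limsup_{t\to\infty}\,\langle F(\varrho_t),\varrho_t-z\rangle\le0\quad\text{for all } z\in C. \tag{5}$$

**Proof** Write $x,y,w,\gamma$ for $\xi_t,\varrho_t,\xi_{t+1},\gamma_t$, and let $z\in C$. By (3),

$$\langle x-\lambda F(x)-y,\,w-y\rangle+\langle x-\lambda F(y)-w,\,z-w\rangle\le\gamma\big(\|y-x\|^2+\|w-x\|^2\big).$$

By (4), $\|y-x\|\le2\lambda\|F(x)\|$. Since $\lambda L<1$, this gives $\|F(y)\|\le3\|F(x)\|$, and (4) then gives $\|w-x\|\le6\lambda\|F(x)\|$. The right side above is therefore at most $40\lambda^2\varepsilon_t$. Doubling the inequality and using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ twice, we get

$$\begin{aligned}&\|x-y\|^2+\|w-y\|^2-2\lambda\langle F(x)-F(y),w-y\rangle+2\lambda\langle F(y),y-z\rangle\\&\qquad\le\|x-z\|^2-\|w-z\|^2+80\lambda^2\varepsilon_t.\end{aligned}$$

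Since $2\langle F(x)-F(y),w-y\rangle\le L(\|x-y\|^2+\|w-y\|^2)$, it follows that

$$\begin{aligned}&(1-\lambda L)\big(\|\xi_t-\varrho_t\|^2+\|\xi_{t+1}-\varrho_t\|^2\big)+2\lambda\langle F(\varrho_t),\varrho_t-z\rangle\\&\qquad\le\|\xi_t-z\|^2-\|\xi_{t+1}-z\|^2+80\lambda^2\varepsilon_t.\end{aligned} \tag{6}$$

For $z=p\in S_D$, both terms on the left are nonnegative. Thus $\|\xi_t-p\|^2+80\lambda^2\sum_{s\ge t}\varepsilon_s$ is nonincreasing, and $\|\xi_t-p\|$ converges. The right side of (6) then tends to $0$, and hence so do $\xi_t-\varrho_t$, $\xi_{t+1}-\varrho_t$ and $\xi_{t+1}-\xi_t$.

As $\{\xi_t\}$ is bounded and its steps tend to $0$, the right side of (6) tends to $0$ for every $z\in C$. This proves (5). ∎

**Lemma 2** Assume (A1)–(A3), (A5) and (A6). Every weak cluster point $u$ of $\{\xi_t\}$ lies in $S_D\cup A$.

**Proof** By Lemma 1, some subsequence $\{y_n\}$ of $\{\varrho_t\}$ converges weakly to $u$, and so $u\in C$. Suppose $u\notin S_D$, and take $z\in C$ with $\langle F(z),u-z\rangle>0$. Let $M$ be a common bound for $\|F(z)\|$, $\|y_n-z\|$ and $\|F(y_n)\|$.

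For $0<r\le1$, put $z_n=z+rF(y_n)$. Then $\|z_n-z\|\le rM$ and $\|y_n-z_n\|\le2M$, so

$$\langle F(z_n),y_n-z_n\rangle\ge\langle F(z),y_n-z_n\rangle-2rLM^2\ge\langle F(z),y_n-z\rangle-r(1+2L)M^2 .$$

Fix $r$ so small that the last expression has a positive limit. For large $n$, quasimonotonicity gives $\langle F(y_n),y_n-z_n\rangle\ge0$, that is,

$$r\|F(y_n)\|^2\le\langle F(y_n),y_n-z\rangle .$$

By (5), $F(y_n)\to0$. Hence $F(u)=0$ by (A3), and $u\in A$. ∎

**Theorem 1** Under (A1)–(A6), the sequence $\{\xi_t\}$ of Algorithm 1 converges weakly to a point of $S$.

**Proof** Let $\Omega$ be the set of weak cluster points of $\{\xi_t\}$. By Lemmas 1 and 2, $\emptyset\ne\Omega\subset S_D\cup A\subset S$. It suffices to show that $\Omega$ is a singleton.

If $p,q\in\Omega\cap S_D$, then

$$2\langle\xi_t,p-q\rangle=\|\xi_t-q\|^2-\|\xi_t-p\|^2+\|p\|^2-\|q\|^2$$

converges. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. By (A4), $\Omega$ is therefore at most countable.

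Suppose that $u,v\in\Omega$ are distinct, and put $h=v-u$. By countability, there is a number $c$ with

$$\langle u,h\rangle<c<\langle v,h\rangle,\qquad c\ne\langle\omega,h\rangle\ \text{ for all }\omega\in\Omega .$$

The sequence $\langle\xi_t,h\rangle$ is infinitely often below $c$ and infinitely often above it. So there are infinitely many $t$ with

$$\langle\xi_t,h\rangle\le c<\langle\xi_{t+1},h\rangle .$$

Since $\xi_{t+1}-\xi_t\to0$, we have $\langle\xi_t,h\rangle\to c$ along these $t$. A weak cluster point $\omega$ of this subsequence satisfies $\langle\omega,h\rangle=c$, a contradiction. ∎

The strong convergence result [3, Theorem 2] follows from Lemma 1 alone.

**Theorem 2** Let $F$ be $\delta$-strongly pseudomonotone and $L$-Lipschitz, let $S\neq\emptyset$, and assume (A5) and (A6). Then $S$ is a single point, and $\{\xi_t\}$ converges strongly to it.

**Proof** Let $p\in S$. Then $\langle F(y),y-p\rangle\ge\delta\|y-p\|^2$ for all $y\in C$, so $p\in S_D$ and Lemma 1 applies. Taking $z=p$ in (5) gives $\varrho_t\to p$, and hence $\xi_t\to p$. Since $p\in S$ was arbitrary, $S=\{p\}$. ∎

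**Remark 1** Lemmas 1 and 2 take the place of Lemmas 8 and 9 of Ref. [3]. The proof of Theorem 1 takes the place of Lemmas 10 and 11 and the final argument there. Of the seven preliminary lemmas in that paper, only the elementary bound (4) and its immediate consequences are needed.

**Remark 2** The proof of Lemma 8 in Ref. [3] uses $1-\lambda L-2\bar\gamma>0$. This does not follow from $\lambda L<\sqrt{1-2\bar\gamma}$, as $\bar\gamma=1/4$, $\lambda L=3/5$ shows. It can be repaired by completing a square as in Ref. [2]. The issue does not arise in (6), where both projection errors are absorbed into the summable term. This is also why $\lambda L<1$ suffices.

## 3 An Example

The following example, which is not needed for the proofs, shows that Theorem 1 fails if (A4) is deleted. A slowly rotating sequence serves a similar purpose for general Fejér monotone sequences in Ref. [8].

**Example 1** Let $H=C=\mathbb R^2$, identified with the complex plane, and put

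$$F(x)=\phi(x)\,ix,\qquad \phi(x)=\min\big\{1,\big||x|-1\big|\big\}.$$

This mapping is $3$-Lipschitz, and (A3) holds by continuity. We have

$$\langle F(x),y-x\rangle=\phi(x)\langle ix,y\rangle,\qquad\langle F(y),y-x\rangle=\phi(y)\langle ix,y\rangle .$$

So $F$ is quasimonotone, $S_D=\{0\}$, and $A$ is the unit circle.

Take $\gamma_t=0$ and $0<\lambda<1/3$. If $|\xi_t|=1+s_t$ with $s_t>0$ small, then

$$\varrho_t=(1-i\lambda s_t)\xi_t,\qquad \xi_{t+1}=(1-\lambda s_t\beta_t-i\beta_t)\xi_t,$$

where $\beta_t=\lambda\phi(\varrho_t)=\lambda s_t+O(s_t^2)$. Hence

$$s_{t+1}=s_t-\tfrac12\lambda^2s_t^2+O(s_t^3),\qquad \arg(\xi_{t+1}/\xi_t)=-\lambda s_t+O(s_t^2),$$

with constants depending only on $\lambda$.

If $s_1>0$ is small enough, induction gives $0<s_t(1-s_t)\le s_{t+1}\le s_t-\lambda^2s_t^2/4$ for all $t$. The upper bound forces $s_t\to0$. The lower bound then gives $\prod_t(1-s_t)=0$, so $\sum_ts_t=\infty$. Thus $|\xi_t|\to1$, while the clockwise angles of rotation tend to $0$ and have infinite sum. Every point of the unit circle is a cluster point, and $\{\xi_t\}$ does not converge.

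## 4 Conclusions

Under (A1)–(A6), weak convergence of the feasible inexact extragradient method follows from the estimate (6), one application of quasimonotonicity, and one crossing argument. This recovers the theorem of Chu, Liu and Wang in full, and extends it to countably many zeros outside $S_D$ and to all step sizes in $(0,1/L)$. The algorithm enters only through Lemma 1. Hence, under (A1)–(A4), the same proof applies to any sequences $\{\xi_t\}\subset H$ and $\{\varrho_t\}\subset C$ that satisfy the conclusions of that lemma.
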